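# Learning Hidden Movement over Tree Tiers from Aligned Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subregular syntax, a moving phrase finds its landing site on a tree tier. This paper studies how the resulting word order can be learned when the tiers are hidden. The learner receives dependency trees, including any silent heads, together with the order of their pronounced nodes. It is not told what moves, where it lands, or how many tiers there are. Suppose that each phrase moves in at most $k$ steps, and that at most $d$ silent moved heads lie on any surface path that is free of pronounced heads and barriers to extraction. For fixed $k$ and $d$, I give a polynomial time learner that makes polynomially many word order mistakes on every sequence of examples. Remnant movement, string-vacuous movement and nonlocal intermediate steps are all allowed. With one step and no silent heads, an efficient learner attains the optimal expected bound of $\Theta(n^2\log n)$ mistakes for $n$ symbols. If factoring Blum integers is hard, efficient learning becomes impossible once we drop the bound on $k$, the bound on $d$, or the alignment of words with nodes.

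**Keywords:** Formal learning · Computational syntax · Tree tiers · Movement · Word order · Mistake bounds

## 1 Introduction

A theory of syntactic learning has to explain how invisible dependencies are acquired from audible sentences. Subregular syntax describes these dependencies with tree tiers, on which a mover is adjacent to its landing site [9]. Swanson [22] asked how unknown tree tiers can be learned, and gave an algorithm for a subclass of the multi tier-based strictly 2-local (MTSL-2) tree languages. A later algorithm covers a larger class [23]. In [22], tree input is justified by its resemblance to predicate-argument structure, and the connection to surface strings is left for future work.

This paper takes up one part of that connection. Suppose that meaning does supply the dependency tree. The learner must still discover how the tree is pronounced, and this is governed by the hidden tiers. The evidence is highly ambiguous. Movement may leave the string unchanged, intermediate landing sites leave no trace in it, and the heads that move or attract may be silent. A word can also be carried along by arbitrarily many nested movers, so a misplaced word does not reveal which rule was wrong.

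I prove three results. Throughout, the word order is a function of the labeled tree, and the tree includes its silent nodes. An example is *aligned* if the learner knows which node each word comes from, as in a dependency treebank.

1. Word order is learnable from aligned examples in polynomial time, with polynomially many mistakes, if two quantities are bounded by constants: the number of steps per mover, and the *silent depth* of Definition 1 (Theorem 1). The number of tiers, their overlaps and the set of well-formed trees are unrestricted.
2. For aligned examples with one step and no silent heads, $\Theta(n^2\log n)$ expected mistakes are necessary and efficiently achievable (Theorem 2).
3. If factoring Blum integers is hard, neither bound in the first result can be dropped, and neither can alignment (Theorem 3).

These results concern the map from trees to sentences. The learners do not decide which trees are well-formed, and they need not recover the original tiers, which word order does not always determine.

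Related work goes back to Wexler and Culicover [24]. They proved that transformations can be learned from base structures paired with strings, under constraints that include their Freezing Principle, but gave no polynomial bound. Gibson and Wexler [6] and Niyogi and Berwick [18] showed how ambiguous word order evidence can trap a learner even in a small parameter space. Stabler [21] and Kobele et al. [15] identify rigid grammars in the limit from structures that record derivational information. Hanson [10] learns blockers from given movement paths, and Indurkhya [12] infers Minimalist grammars from annotated sentences with an SMT solver. I know of no published polynomial bound on time and mistakes for hidden long-distance movement with silent heads.

Section 2 defines the model, and Sec. 3 introduces silent depth. Section 4 presents the algorithms with examples, and Sec. 5 proves their guarantees. Section 6 proves the hardness results, and Sec. 7 concludes.

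## 2 Preliminaries

**Trees.** Let $\Sigma$ be an alphabet of $n$ symbols, each known to be either *pronounced* or *silent*. We use finite $\Sigma$-trees on Gorn domains, with labeling function $\ell$. An extra silent node $\rtimes$, labeled $\rtimes\notin\Sigma$, is the mother of the root. The words *above*, *below*, *depth* and *subtree* always refer to this dependency tree, and the subtree of $u$ includes $u$. *Address order* is the lexicographic order of Gorn addresses.

Labels are atomic. They may distinguish lexical items, grammatical functions or discourse roles, but the learner cannot read movement features off them.

**Movement grammars.** A *movement grammar* $G$ with at most $k$ steps has two components.

- Each $x\in\Sigma$ has an *itinerary* $(T_x^1,\dots,T_x^{k_x})$ of tiers $T_x^j\subseteq\Sigma$, where $1\le k_x\le k$.
- Each $y\in\Sigma\cup\{\rtimes\}$ has a linear order $<_y$ on $\Sigma\cup\{\bullet\}$. The symbol $\bullet$ marks the position of the head itself. It comes first in $<_\rtimes$.

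Let $v$ have label $x$, and put $v_0=v$. Let $v_j$ be the closest proper ancestor of $v_{j-1}$ with a label in $T_x^j$, or $\rtimes$ if there is none. The *host* of $v$ is $h(v)=v_{k_x}$, and $v$ is a *guest* of $h(v)$. The itinerary $(\Sigma)$ leaves a node *in situ*, as a guest of its mother.

A node $v$ *passes* the nodes strictly between $v$ and $h(v)$ in the tree. It is a *mover* if it passes some node. An $x$-labeled daughter of a node labeled $y\in\Sigma$ is a mover unless $k_x=1$ and $y\in T_x^1$. Being a mover therefore depends only on these two labels.

**Word order.** The function $h$ is the mother function of the *surface tree*. The *domain* of $u$ consists of $u$ and its surface descendants. It is ordered recursively: arrange $u$ and the domains of its guests according to $<_{\ell(u)}$, using address order for guests with equal labels. This defines a linear order $\sqsubset$ on all nodes. Its restriction to pronounced nodes is the *word order* of the tree. The construction is a tier-based form of lifting in dependency grammar [13].

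Two facts follow directly.

- **(F1)** Each domain is an interval of $\sqsubset$. So if the domain of $u$ contains $v$ but not $w$, then $v\sqsubset w$ iff $u\sqsubset w$.
- **(F2)** The domain of $u$ is contained in the subtree of $u$. The two are equal if no node passes $u$.

Minimalist grammars with phrasal movement [20] are instances of this model, provided that heads select before they attract and never attract the same phrase twice. Label each node with its lexical item and argument position, and let $T_x^j$ contain the items that attract the $j$th licensee feature of $x$. The model also permits rightward movement and several movers per landing site.

*Example 1.* Consider the following German tree, in which Tense and Voice are silent:

$$\text{hat}(\text{Tense}(\text{Kim},\ \text{Voice}(\text{gelesen}(\text{das}(\text{Buch}))))).$$

Give *das* the itinerary $(\{\text{Voice}\},\{\text{Tense}\})$ and Voice the itinerary $(\{\text{hat}\})$. Leave everything else in situ. Let $\text{Voice}<\bullet<\text{Tense}$ at *hat*, $\text{Kim}<\text{das}$ at Tense, and $\bullet<\text{Buch}$ at *das*. The object leaves the Voice phrase, and the remnant is fronted. The result is *gelesen hat Kim das Buch* 'Kim has read the book'.

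**Learning.** We use the mistake bound model [16]. A grammar $G$ and an arbitrary set $L$ of trees are fixed and unknown. In each round the learner receives a tree from $L$, predicts its word order, and is then shown the correct one. The tree with its word order is an *aligned example*. A *mistake* is a round in which the prediction is not entirely correct. For randomized learners, the sequence of examples is fixed independently of the learner's coins. The size of a tree is denoted $m$.

## 3 Silent Depth

Pronounced heads help the learner because their positions can be observed. Heads that nothing passes also help, because their domains can be read off the tree. Silent depth counts the movers that occur in a row without either kind of help.

**Definition 1 (Silent Depth).** *A pair $(x,y)\in\Sigma^2$ is a* barrier pair *if no $x$-labeled daughter of a $y$-labeled node is passed in any tree of $L$. Such daughters are* barriers. *A* silent chain *is a sequence $z,h(z),h(h(z)),\dots$ of silent nodes, none of which is a barrier. The* silent depth *of $G$ on $L$ is the supremum of the number of movers in a silent chain in a tree of $L$.*

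Silent heads that stay in place cost nothing, however many there are. Nor do silent movers from which nothing is ever extracted. In particular, if no mover is ever passed, which is the analogue here of the Freezing Principle, then the silent depth is 0. Example 1 has silent depth 1. The learner is not told which pairs are barrier pairs.

The algorithm reasons about the following statements, called *atoms*. Each is true or false of the target.

| Atom | Meaning |
|---|---|
| $\mathrm{Barrier}(x,y)$ | $(x,y)$ is a barrier pair |
| $\mathrm{Moves}(x,y)$ | an $x$-labeled daughter of a $y$-labeled node is a mover |
| $\mathrm{Next}(x,j,y)$ | $j<k_x$ and $y\in T_x^j$ |
| $\mathrm{Last}(x,j,y)$ | $j=k_x$ and $y\in T_x^j$ |
| $\mathrm{Before}(y,\alpha,\beta)$ | $\alpha<_y\beta$ |

There are at most $(2k+2)n^2+(n+1)^3$ atoms. For a bound $d$ on silent depth, put

$$b=2(k+1)(d+1)+3,\qquad M=\big((2k+3)(n+1)^3\big)^b .$$

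There are at most $M$ sets of at most $b$ atoms.

## 4 Learning Algorithms

The main algorithm combines two ideas. First, it need not follow a long chain of movers to its end. Once it reaches a pronounced mover, it can refer to the order of a higher pair of words, which the example will reveal. Second, the remaining computation can be organized so that few of its questions have the answer *yes*. The first idea resembles learning from intermediate results [25], except that the learner must discover which result to use. The second adapts the argument that decision trees of low rank are decision lists [3].

**Finding a host.** The procedure $\mathrm{Host}(z)$ asks about atoms. Let $x=\ell(z)$. If the mother of $z$ is $\rtimes$, return $\rtimes$. Otherwise ask $\mathrm{Moves}(x,y)$ for the mother's label $y$, and return the mother on *no*.

On *yes*, set $j=1$ and visit the proper ancestors $u\ne\rtimes$ of $z$ from the mother upward. At each, ask $\mathrm{Last}(x,j,\ell(u))$ and return $u$ on *yes*. On *no*, if $j<k$, ask $\mathrm{Next}(x,j,\ell(u))$ and increase $j$ on *yes*. Return $\rtimes$ if the ancestors run out.

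With truthful answers, this procedure returns $h(z)$. It receives at most $k+1$ *yes* answers for a mover, and none for any other node.

**Comparing two words.** Algorithm 1 takes distinct pronounced nodes $v,w$. It returns either a *verdict* on whether $v\sqsubset w$, or a *reference* "as $(v',w')$", which asserts that $v\sqsubset w$ iff $v'\sqsubset w'$.

**Algorithm 1** Compare$(v,w)$

```
c := the lowest common ancestor of v and w
p := the first node strictly between c and v, going down,
     whose Barrier atom is answered yes (v if there is none)
q := the corresponding node for w
p', q' := undefined
while p ≠ q:
    if p is at least as deep as q:
        if p ≠ v and p is pronounced: return "as (p, w)"
        p' := p;  p := Host(p)
    else:
        if q ≠ w and q is pronounced: return "as (v, q)"
        q' := q;  q := Host(q)
α := ℓ(p'), or • if p' is undefined
β := ℓ(q'), or • if q' is undefined
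if α = β: return whether p' precedes q' in address order
else:     return the answer to Before(ℓ(p), α, β)
```

In Example 1, comparing *gelesen* with *Buch* returns "as (gelesen, das)". Comparing *gelesen* with *das* takes six *yes* answers. Three bring *das* to Tense, two bring Voice to *hat*, and the last places Voice before Tense.

**The general learner.** To run Compare *under* a set $A$ of atoms is to answer *yes* exactly for the members of $A$. Runs on the same pair are ordered lexicographically by their answer sequences, with *yes* before *no*. All ties below are broken by a fixed rule.

**Algorithm 2** The general learner

```
S := all sets of at most b atoms
for each tree:
    for each ordered pair (v, w) of distinct pronounced nodes,
            by increasing depth(v) + depth(w):
        A(v,w) := a member of S giving the first run of Compare(v, w)
        guess(v,w) := the verdict of that run,
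                      or the guess for the pair it refers to
    predict by sorting nodes by their number of guessed predecessors
    if the prediction is a mistake:
        take a wrongly guessed pair (v, w) of least total depth
        delete A(v,w) from S
```

**A faster learner.** Suppose that $k=1$ and all symbols are pronounced. Then the learner sees all of $\sqsubset$, since $\rtimes$ comes first, and it can maintain an actual grammar.

It keeps a set of *discarded* pairs $(x,y)$, initially empty. Its conjectured host $\hat h(v)$ is the closest proper ancestor $u$ for which $(\ell(v),\ell(u))$ is not discarded. For each $y\in\Sigma\cup\{\rtimes\}$, it records on which sides of $y$ each label has occurred as a conjectured guest. It also keeps a directed graph $O_y$ on $\Sigma$, initially without edges, that points from outer guests to inner ones.

**Algorithm 3** The update for one overt step, run after every example

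```
repeat:
    compute ĥ
    if some z is strictly between some v and ĥ(v) in ⊏,
            and ĥ(z) is outside the subtree of ĥ(v):           (*)
        discard (ℓ(v), ℓ(ĥ(v)))
    else:
        for each node u, with y := ℓ(u):
            record the side of u on which each ĥ-guest occurs
            for any two ĥ-guests on the same side of u,
                    the outer labeled x and the inner labeled x':
                add x → x' to O_y, unless x = x' and
                    the two guests occur in address order
        discard each (x, y) such that x has been recorded on
            both sides of y or lies on a cycle of O_y (loops count)
    discard each (x, y) such that O_y has a path from x
        to some x' with (x', y) discarded
until a pass discards nothing new
```

To predict, let $V_y$ be the set of $x$ with $(x,y)$ not discarded. Choose a topological order of $O_y$ on $V_y$. Put labels recorded on the left to the left of $\bullet$ and all others to its right, with earlier labels farther out. Use $\hat h$ as the host function. In the *randomized version*, the topological orders are drawn uniformly and independently in each round.

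*Example 2.* Take a head-final language with leftward movement, in which $x$ lands at $K$ and $x'$ lands at $J$. The trees $K(J(V(x,x')))$ and $J(K(V(x,x')))$ are pronounced $x\,x'\,V\,J\,K$ and $x'\,x\,V\,K\,J$. Neither sentence has a discontinuous phrase. Together, however, they create a cycle in $O_V$, and the learner correctly concludes that both $x$ and $x'$ leave $V$.

## 5 Identification with Polynomial Time and Mistakes

I first analyze Algorithm 2. Assume that $G$ has at most $k$ steps and silent depth at most $d$ on $L$.

**Lemma 1.** *Under any answers, Compare$(v,w)$ stops after $O(m)$ questions. Any reference it returns is to distinct pronounced nodes of smaller total depth.*

*Proof.* The pointers start at distinct nodes, move only upward, and meet at $\rtimes$ at the latest. Each node causes a bounded number of questions. A reference replaces one of $v,w$ by a pronounced proper ancestor.

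Suppose that "as $(p,w)$" is returned with $p=w$. Then $w=c$, so $q$ started at $c$. A pointer can leave $c$ only after the other has gone above $c$. Hence still $q=c=p$, contrary to the loop condition. The other case is symmetric. ∎

**Lemma 2.** *On a tree of $L$, the truthful run of Compare$(v,w)$ returns a correct verdict or reference, and receives at most $b$ yes answers.*

*Proof.* Let $e$ be the lowest common ancestor of $v$ and $w$ in the surface tree. By (F2), $e$ is at or above $c$. Let $P$ and $Q$ be the surface paths from $v$ and from $w$ to $e$. They share only $e$.

We show that $p\in P$ and $q\in Q$ throughout. By (F2), the domain of a barrier strictly between $c$ and $v$ contains $v$ but not $w$. Such a barrier lies on $P\setminus\{e\}$, and the same holds for $w$ and $Q$. So the claim is true initially.

Suppose now that $p\ne q$ and that $p$ is at least as deep as $q$. Then $p\ne e$, since every other node of $Q$ is deeper than $e$. Thus $h(p)\in P$. Also, the domain of $p$ contains $v$ but not $w$, so "as $(p,w)$" is correct by (F1). The case of $q$ is symmetric.

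If the loop ends, then $p=q=e$. Either $p'$ is the guest of $e$ whose domain contains $v$, or $p'$ is undefined and $v=e$. The same holds for $q'$ and $w$. The verdict is therefore correct by the definition of $\sqsubset$.

To count answers, let $p_0,p_1,\dots,p_r\in P\setminus\{e\}$ be the successive values of $p$ on which Host is called. For $i\ge1$, the node $p_i$ is silent, since otherwise a reference would have been returned. It is also not a barrier:

- If $p_i$ is strictly below $c$, it lies above $p_0$, and the initial scan found no barrier there.
- If $p_i$ is at or above $c$, its subtree contains $w$ but its domain does not. By (F2), some node passes it.

So $p_1,\dots,p_r$ is a silent chain, and at most $d+1$ of $p_0,\dots,p_r$ are movers. The same bound holds for $q$. Calls to Host thus receive at most $2(k+1)(d+1)$ *yes* answers. The two initial scans and the final question add at most three. ∎

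**Lemma 3.** *Algorithm 2 never deletes a set that consists of true atoms.*

*Proof.* Assume that this has held so far, and suppose $A=A(v,w)$ is about to be deleted. The run under $A$ returned something false. For a verdict this is immediate. For a reference, Lemma 1 and the choice of $(v,w)$ show that the pair referred to was guessed correctly, so the reference itself is false. By Lemma 2, the run under $A$ is not the truthful run.

Let $A^*$ be the set of atoms answered *yes* in the truthful run. It has at most $b$ members, all true, so $A^*\in S$. The run under $A^*$ is the truthful run. By the choice of $A$, the run under $A$ strictly precedes it.

Compare is deterministic, so the two runs ask the same questions up to and including their first disagreement. At that question, the run under $A$ answers *yes* and the truthful run answers *no*. Hence $A$ contains a false atom. ∎

**Theorem 1.** *Let $G$ be a movement grammar with at most $k$ steps and silent depth at most $d$ on a set $L$ of trees. On every sequence of aligned examples from $L$, Algorithm 2 makes at most*

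$$M=\big((2k+3)(n+1)^3\big)^{2(k+1)(d+1)+3}$$

*mistakes, and it uses $O(bMm^3)$ operations on a tree of size $m$. Both bounds are polynomial for fixed $k$ and $d$.*

*Proof.* By Lemma 3, $S$ always contains the empty set, so by Lemma 1 all guesses are defined. If all guesses are right, so is the predicted order. Each mistake therefore deletes one of the at most $M$ members of $S$. A round runs Compare on $O(m^2)$ pairs under at most $M$ sets. Each run asks $O(m)$ questions, at cost $O(b)$ each. ∎

The mistake bound does not depend on the size of the trees. By the standard conversion [17], it gives PAC learning under every distribution on $L$. It also gives characteristic samples in the style of [5], measured by their number of examples. The argument is that of [7].

**Corollary 1.** *Under the assumptions of Theorem 1, with $k$ and $d$ fixed, there is a polynomial time batch learner with the following property. Each target has a set of at most $M$ aligned examples from $L$ such that, on every finite sample from $L$ containing this set, the learner returns the same predictor, which is correct on all of $L$.*

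*Proof.* Order trees by size and then lexicographically. While the sample contains a mispredicted example, give the first such example to Algorithm 2. Applied to all of $L$, this process makes at most $M$ updates and ends with a correct predictor. Any sample that contains the examples used produces exactly the same updates. ∎

I now turn to Algorithm 3, so $k=1$ and no symbol is silent. Call $(x,y)$ *genuine* if $y\in T_x^1\cup\{\rtimes\}$.

**Lemma 4.** *Algorithm 3 never discards a genuine pair.*

*Proof.* Assume that this has held so far. Then $\hat h(v)$ is always at or below $h(v)$, with equality iff $(\ell(v),\ell(\hat h(v)))$ is genuine.

Suppose that $\hat h(v)=h(v)=u$, and that $z$ lies strictly between $v$ and $u$ in $\sqsubset$. By (F1), $z$ is a proper surface descendant of $u$. Thus $h(z)$, and with it $\hat h(z)$, is in the subtree of $u$. So test $(*)$ discards no genuine pair. Moreover, if $\hat h(z)=u$, then $h(z)=u$.

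Now let $(x,y)$ be genuine. Every conjectured $x$-guest of a $y$-node is a true guest, so $x$ is recorded on only one side of $y$. By the previous paragraph, any edge $x\to x'$ of $O_y$ comes from two true guests of one node. Hence $(x',y)$ is genuine. Also $x\ne x'$, because true guests with equal labels occur in address order. Finally, $x'$ lies strictly between $x$ and $\bullet$ in $<_y$.

It follows that every path from $x$ visits only genuine labels and moves strictly toward $\bullet$. It cannot return to $x$ or reach a discarded label. ∎

Call a round *quiet* if it discards nothing new and records no new side.

**Lemma 5.** *In a quiet round, the prediction is correct whenever the chosen topological orders respect all edges produced by the example.*

*Proof.* Test $(*)$ does not apply in this round. We first show that the $\hat h$-domains are intervals of $\sqsubset$.

Let $z$ lie strictly between $v$ and $u=\hat h(v)$. Follow $\hat h$ from $z$, and let $z'$ be the first node whose host $u'=\hat h(z')$ is not strictly between $v$ and $u$. Such a node exists because $\rtimes$ comes first in $\sqsubset$. Since $(*)$ does not apply, $u'$ is in the subtree of $u$.

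Suppose that $u'\notin\{v,u\}$. Then $u'$ is strictly below $u$, and one of $v,u$ lies strictly between $z'$ and $u'$ in $\sqsubset$. The conjectured host of that node is at or above $u$, and so outside the subtree of $u'$. Then $(*)$ applies, a contradiction. Hence $z$ is in the $\hat h$-domain of $u$.

Each $\hat h$-domain is thus connected by arcs and contains every node that those arcs span, so it is an interval. It follows that $\sqsubset$ is determined by the order of each node and its conjectured guests. The learner gets these local orders right. All sides were already recorded, and the edges are respected. Guests with equal labels occur in address order, since a loop would have caused a discard. ∎

The randomized analysis uses sampling of linear extensions, an approach to learning orders taken in [8].

**Theorem 2.** *For one-step grammars without silent symbols, Algorithm 3 runs in polynomial time and makes $O(n^3)$ mistakes on any sequence of aligned examples. Its randomized version runs in expected polynomial time and makes $O(n^2\log n)$ expected mistakes. Every learner for this class makes $\Omega(n^2\log n)$ expected mistakes on some target and sequence.*

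*Proof.* By Lemma 4, at most $n^2$ pairs are ever discarded. So an update has at most $n^2+1$ passes, and at most $n^2+2n(n+1)$ rounds are not quiet. By Lemma 5, a mistake in a quiet round adds a new edge. There are only $(n+1)n^2$ possible edges, which gives the first bound.

Topological orders can be sampled uniformly in expected polynomial time [11]. Let $\Phi$ be the product, over all $y$, of the number of topological orders of $O_y$ on $V_y$. Initially $\Phi=(n!)^{n+1}$, and after each round $\Phi\ge1$.

No round increases $\Phi$. No path leads from a surviving label to a discarded one, so the new partial order on the survivors contains the restriction of the old one. And every linear extension of a restricted partial order extends to a linear extension of the whole.

The updates do not depend on the learner's coins. Suppose a quiet round changes $\Phi$ to $\Phi'$. By Lemma 5, its probability of a mistake is at most $1-\Phi'/\Phi\le\ln(\Phi/\Phi')$. Summing over rounds, the expected number of mistakes is at most

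$$n^2+2n(n+1)+(n+1)\ln n!=O(n^2\log n).$$

For the lower bound, leave all symbols in situ and put $\bullet$ first everywhere. The tree $y(x,x')$ then reveals exactly whether $x<_yx'$. Build each $<_y$ by insertion, placing the $i$th symbol uniformly in one of its first $2^{\lfloor\log_2i\rfloor}$ possible positions. Reveal that position by binary search. Given the past, every answer is a fair coin. Any learner thus makes at least $\frac n2\sum_{i\le n}\lfloor\log_2 i\rfloor$ mistakes on average, and hence in expectation for some fixed target and sequence. ∎

## 6 Limits of Efficient Learning

Each of the following settings drops one assumption of Theorem 1 and keeps the other two in their strongest form.

- **(a)** The number of steps is unbounded. No symbol is silent, and examples are aligned.
- **(b)** Silent depth is unbounded. There is one step, examples are aligned, and every sentence has two words.
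- **(c)** Examples are unaligned: the learner predicts and observes only the string of labels. There is one step, no symbol is silent, and no word occurs more than five times in a sentence.

There are only $2^{O(kn^2+n^2\log n)}$ grammars, so the halving algorithm [16] makes polynomially many mistakes in all three settings. The obstacle is computation.

Fix a finite set $\Delta$ and integers $N,D$. A *formula* is a complete binary tree of depth $D$ whose levels alternate between $\wedge$ and $\vee$ in a fixed way. Its input is $a\in\Delta^N$. Each leaf tests whether $a_i\in B$, for some $i$ and some $B\subseteq\Delta$.

**Lemma 6.** *In each of the settings (a)–(c) there are an alphabet, trees $t_a$, and outputs $o_0(a)\ne o_1(a)$, all computable in time polynomial in $|\Delta|$, $N$ and $2^D$, with the following property. For every formula $F$, some grammar of that setting produces $o_{F(a)}(a)$ on every $t_a$. Its number of steps is at most $2^{D+1}$. For fixed $N$ and $D$, we have $n=O(|\Delta|)$ and the trees have bounded size.*

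*Proof.* Symbols whose itinerary is not specified stay in situ.

*(a)* We encode formulas by subsequence matching, an idea of Angluin et al. [1]. Using fresh symbols $*$ and $\#_j$, define

$$U_0=*,\qquad U_j=U_{j-1}\,\#_j\,U_{j-1},\qquad X_0=(1,a_1)\cdots(N,a_N),$$

$$X_j=\begin{cases}X_{j-1}\,\#_j\,X_{j-1}&\text{if level }j\text{ is }\wedge,\\ X_{j-1}\,\#_j\,U_{j-1}\,\#_j\,X_{j-1}&\text{if level }j\text{ is }\vee.\end{cases}$$

A sequence of tiers *matches* a string if some subsequence takes one symbol from each tier in turn. Assign to a leaf $a_i\in B$ the single tier $(\{i\}\times B)\cup\{*\}$. Assign to a gate at level $j$ the sequence of its left child, then $\{\#_j\}$, then the sequence of its right child.

Every level-$j$ sequence matches $U_j$. By induction, it matches $X_j$ iff its subformula is true. At an $\wedge$ gate there is only one $\#_j$, so both children must match $X_{j-1}$. At an $\vee$ gate, using the first $\#_j$ succeeds iff the left child matches $X_{j-1}$, and using the second succeeds iff the right child does.

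Let $t_a$ be the unary tree that reads $sX_Dr$ from the leaf up, with fresh symbols $s,r$. The itinerary of $s$ is the sequence of $F$ followed by $\{r\}$. Always taking the closest landing site finds a match if one exists. So $s$ lands at $r$ if $F(a)=1$, and at $\rtimes$ otherwise. Let all nodes of $X_D$ precede their hosts, and let $\bullet<_rs$ and $s<_\rtimes r$. The two word orders are $X_Drs$ and $sX_Dr$.

*(b)* Put $\lambda=N4^D$, and let $\gamma_1\cdots\gamma_\lambda$ be $a$ repeated $4^D$ times. Barrington's theorem [2] computes a formula of depth $D$ by at most $4^D$ permutations of $\{1,\dots,5\}$, each selected by one leaf test. Their product is the identity if the formula is false and a prescribed 5-cycle if it is true. Padding with identities gives permutations $\sigma_{i,\gamma}$, for $i\le\lambda$ and $\gamma\in\Delta$, such that

$$\sigma_{\lambda,\gamma_\lambda}\circ\cdots\circ\sigma_{1,\gamma_1}(1)=1+F(a).$$

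Use pronounced symbols $s,r$ and silent symbols $[i,\gamma,q]$ with $q\le5$. The tree $t_a$ is unary. From the leaf up it has $s$, then the five nodes $[i,\gamma_i,1],\dots,[i,\gamma_i,5]$ for each $i=1,\dots,\lambda$, and then $r$. The tiers are

$$T_s=\{[1,\gamma,1]:\gamma\in\Delta\},\qquad T_{[\lambda,\gamma,q]}=\{r\},$$

$$T_{[i,\gamma,q]}=\{[i+1,\gamma',\sigma_{i,\gamma}(q)]:\gamma'\in\Delta\}\quad(i<\lambda).$$

The bracketed nodes form five disjoint surface paths below $r$. Give the path with top label $[\lambda,\gamma,q]$ the number $\sigma_{\lambda,\gamma}(q)$. Then $s$ hangs from path $1+F(a)$. Let $<_r$ put path 1 first, then $\bullet$, then paths 2 to 5. The sentence is $sr$ if $F(a)=0$ and $rs$ otherwise.

*(c)* Modify (b) by making every symbol pronounced. Give each original node $[i,\gamma,q]$ two more daughters, labeled $g_i$ and $g'_i$. Below $g_i$ put leaves $[i,\gamma,q']$ for all $q'<q$. Below $g'_i$ put those for all $q'>q$. Add $g_i$ and $g'_i$ to each tier $T_{[i,\gamma,q]}$. The new leaves then stay with their mothers. The original nodes keep their hosts, because no new node dominates them.

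At $g_i$, put $\bullet$ first and then the guests by increasing $q'$. At $g'_i$, use the same order with $\bullet$ last. At $[i,\gamma,q]$, put $s$ and the symbols of layer $i-1$ first, followed by $g_i,\bullet,g'_i$. Each original bracketed node, together with its new material, is now pronounced

$$W_i=g_i\,[i,\gamma_i,1]\cdots[i,\gamma_i,5]\,g'_i ,$$

whatever $q$ is. Apart from $s$, all five paths are therefore pronounced as $W=W_1\cdots W_\lambda$. The sentence is $sWrW^4$ if $F(a)=0$ and $WrsW^4$ otherwise. No word occurs more than five times. ∎

Kearns and Valiant [14] proved that polynomial size Boolean formulas cannot be PAC learned in polynomial time, with any efficiently evaluable hypotheses, unless Blum integers can be factored in probabilistic polynomial time.

For a finer statement we use the *local generator assumption*, as in Daniely and Vardi [4]. It says that for every constant $\kappa>1$ there are a constant $N$ and an $N$-ary Boolean predicate $R$ with the following property. Draw a secret $\xi\in\{0,1\}^\nu$ and $\nu^\kappa$ public $N$-tuples $a$ of distinct indices, all uniformly. Then no polynomial time algorithm distinguishes the bits $R(\xi_{a_1},\dots,\xi_{a_N})$ from uniform bits with advantage above $1/3$.

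**Theorem 3.**

1. *Unless Blum integers can be factored in probabilistic polynomial time, none of the settings (a)–(c) has a learner whose time per round and expected number of mistakes are polynomial in $n$, $k$ and the largest tree size $m$.*
2. *Under the local generator assumption, for every constant $\eta$ there are a fixed $k$ in setting (a), and a fixed $d$ in setting (b), for which no polynomial time learner makes $O((n+m)^\eta)$ expected mistakes.*

*Proof.* By Lemma 6, a learner for any of the settings gives an online predictor for $F$. Present $t_a$, guess 1 iff the learner outputs $o_1(a)$, and return $o_{F(a)}(a)$ as feedback. The predictor errs only when the learner does.

For part 1, take $\Delta=\{0,1\}$. Every polynomial size Boolean formula can be balanced [19] and padded to our form with $D=O(\log N)$. Run the predictor on a sufficiently long, polynomial sequence of random examples, and stop it at a uniformly random round. Its expected error is at most its mistake bound divided by the length of the sequence. This gives a PAC learner, and [14] applies.

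For part 2, we may take $\eta$ to be a positive integer. Choose $N$ and $R$ for $\kappa=\eta+1$, and let $\Delta=\{1,\dots,\nu\}$. The map $a\mapsto R(\xi_{a_1},\dots,\xi_{a_N})$ is a formula of constant depth. So Lemma 6 gives $n=O(\nu)$ and constant $k$, $d$ and $m$.

Run the predictor on the $\nu^{\eta+1}$ given tuples and bits. Accept if it stays within its time bound and errs on fewer than a quarter of them. For generated bits it makes $O(\nu^\eta)$ expected mistakes, so by Markov's inequality we accept with probability tending to 1. For uniform bits each guess is wrong with probability $1/2$ given the past, so we accept with probability tending to 0. This contradicts the assumption. ∎

## 7 Conclusion

For a bounded number of steps and bounded silent depth, the word order produced by any number of hidden tree tiers can be learned efficiently from aligned examples. The learner needs no unambiguous triggers and no assumption about the frequency or order of examples. If factoring Blum integers is hard, none of the three conditions can simply be removed. Under the local generator assumption, the exponent must also grow with each of the two bounds.

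The results give freezing a precise role in learnability. A ban on extraction from moved phrases makes silent depth zero, but much less is needed. Extraction from movers with pronounced heads can be unrestricted, and so can the number of silent heads that stay in place. Natural next questions are whether the large exponent in Theorem 1 can be lowered, how to treat optional movement that the input tree does not mark, and how to combine these learners with a learner for the well-formed trees.

## References

1. Angluin, D., Aspnes, J., Eisenstat, S., Kontorovich, A.: On the learnability of shuffle ideals. Journal of Machine Learning Research **14**, 1513–1531 (2013)
2. Barrington, D.A.: Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. Journal of Computer and System Sciences **38**(1), 150–164 (1989)
3. Blum, A.: Rank-r decision trees are a subclass of r-decision lists. Information Processing Letters **42**(4), 183–185 (1992)
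4. Daniely, A., Vardi, G.: From local pseudorandom generators to hardness of learning. In: Conference on Learning Theory (2021)
5. De la Higuera, C.: Characteristic sets for polynomial grammatical inference. Machine Learning **27**, 125–138 (1997)
6. Gibson, E., Wexler, K.: Triggers. Linguistic Inquiry **25**(3), 407–454 (1994)
7. Goldman, S.A., Mathias, H.D.: Teaching a smarter learner. Journal of Computer and System Sciences **52**(2), 255–267 (1996)
8. Goldman, S.A., Rivest, R.L., Schapire, R.E.: Learning binary relations and total orders. SIAM Journal on Computing **22**(5), 1006–1034 (1993)
9. Graf, T.: Subregular linguistics: bridging theoretical linguistics and formal grammar. Theoretical Linguistics **48**(3–4), 145–184 (2022)
10. Hanson, K.: Tiers, paths, and syntactic locality: The view from learning. In: Proceedings of the Society for Computation in Linguistics (2024)
11. Huber, M.: Fast perfect sampling from linear extensions. Discrete Mathematics **306**(4), 420–428 (2006)
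12. Indurkhya, S.: Automatic inference of Minimalist grammars using an SMT-solver. arXiv:1905.02869 (2019)
13. Kahane, S., Nasr, A., Rambow, O.: Pseudo-projectivity: A polynomially parsable non-projective dependency grammar. In: Proceedings of COLING-ACL, pp. 646–652 (1998)
14. Kearns, M., Valiant, L.: Cryptographic limitations on learning Boolean formulae and finite automata. Journal of the ACM **41**(1), 67–95 (1994)
15. Kobele, G.M., Collier, T., Taylor, C., Stabler, E.P.: Learning mirror theory. In: Proceedings of TAG+6 (2002)
16. Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning **2**, 285–318 (1988)
17. Littlestone, N.: From on-line to batch learning. In: Workshop on Computational Learning Theory, pp. 269–284 (1989)
18. Niyogi, P., Berwick, R.C.: A language learning model for finite parameter spaces. Cognition **61**, 161–193 (1996)
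19. Spira, P.M.: On time-hardware complexity tradeoffs for Boolean functions. In: Fourth Hawaii International Conference on System Sciences, pp. 525–527 (1971)
20. Stabler, E.P.: Derivational minimalism. In: Logical Aspects of Computational Linguistics, pp. 68–95. Springer (1997)
21. Stabler, E.P.: Acquiring languages with movement. Syntax **1**(1), 72–97 (1998)
22. Swanson, L.: Syntactic learning over tree tiers (2024)
23. Swanson, L.: Learning multi tier-based strictly 2-local languages. In: Proceedings of the 18th Meeting on the Mathematics of Language, pp. 33–43 (2025)
24. Wexler, K., Culicover, P.W.: Formal Principles of Language Acquisition. MIT Press (1980)
25. Wies, N., Levine, Y., Shashua, A.: Sub-task decomposition enables learning in sequence to sequence tasks. In: International Conference on Learning Representations (2023)
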